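# The Minimax Regret of Online Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmanian, Warmuth and Vishwanathan reduced online min-sum dynamic programming to learning multipaths in a multi-DAG. They proved regret bounds for Expanded Hedge and Component Hedge, and left open whether the latter is tight on every graph. We show that the answer is governed by one number, the *flow entropy* $\mathcal E$. If the best multipath has loss at most $L$, then suitably initialized Component Hedge has regret at most $\sqrt{2L\mathcal E}+\mathcal E$, which improves both earlier bounds. Our main result is the converse: on **every** DAG and for every $L\ge6\mathcal E$, the minimax regret is $\Theta(\sqrt{L\mathcal E})$, with absolute constants. On every multi-DAG whose multipaths are bit vectors, the same holds up to a factor $\sqrt{\log^*|M|}$, where $M$ is the set of multiedges. We also compute the projections of Component Hedge at a linear rate by repeated weight pushing.

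## 1 Introduction

We study a learner who solves one dynamic programming problem many times while the losses change. The simplest case is path learning in a directed acyclic graph (DAG). In each trial the learner picks a path from the source to a sink. Every edge then receives a loss in $[0,1]$, and the learner pays the sum along its path. The *regret* is its expected total loss minus the total loss $L^*$ of the best fixed path.

In a general recurrence, one decision may create several subproblems. For example, choosing the root of a binary search tree leaves two subtrees to be built. Rahmanian, Warmuth and Vishwanathan (2017) model a decision as a *multiedge* and a solution as a *multipath*. They extend two algorithms to this setting: Expanded Hedge (EH) of Takimoto and Warmuth (2003), and Component Hedge (CH) of Koolen, Warmuth and Kivinen (2010).

Their bounds depend only on the numbers of multiedges and multipaths and on the size of the largest multipath. Matching lower bounds were known for special families, where equal-sized disjoint solutions can serve as experts. They state as an open question whether the regret of CH is tight within constant factors on all graphs, even for ordinary paths.

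In this paper we settle that question. Let $\mathcal R(L)$ be the smallest regret that an algorithm can guarantee on all finite loss sequences with $L^*\le L$. We define the flow entropy $\mathcal E$ by a concave program and prove the following.

1. On every multi-DAG, CH started at the optimum of this program gives $\mathcal R(L)\le\sqrt{2L\mathcal E}+\mathcal E$ (Theorem 3).
2. On every DAG, $\mathcal R(L)=\Theta(\sqrt{L\mathcal E})$ for all $L\ge6\mathcal E$ (Theorem 13).
3. On every multi-DAG whose multipaths are bit vectors, $\mathcal R(L)=\Omega\big(\sqrt{L\mathcal E/\log^*|M|}\big)$ in the same range. The iterated logarithm $\log^*$ disappears under a condition that holds for search trees and matrix chains (Theorem 17).

So the earlier bound is not tight on every graph, but CH itself is optimal on every graph once it is started at the right point.

**Paper Outline.** Section 2 reviews multipaths and earlier work. Section 3 proves the upper bound and gives an efficient implementation. Section 4 proves the lower bounds, first for paths and then for multipaths. Section 5 evaluates them on standard dynamic programs, and Section 6 lists what remains open.

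## 2 Background

### 2.1 Multipaths

A *multi-DAG* $\mathcal H=(V,M)$ has multiedges $m=(v,U)$ with $v\in V$ and $U\subseteq V$. The graph with an arc from $v$ to each $u\in U$ is acyclic and has a single source $s$. Nodes with no outgoing multiedge are *sinks*. A DAG is the case in which always $|U|=1$.

For $g\in\mathbb R_{\ge0}^M$, let $g_{\rm out}(v)$ be the total weight of the multiedges leaving $v$. Let $g_{\rm in}(v)$ be the total weight of those whose set $U$ contains $v$. The *unit-flow polytope* $P$ is defined by $g_{\rm out}(s)=1$ and by $g_{\rm out}(v)=g_{\rm in}(v)$ at all other non-sinks. Its integer points $\pi$ are the *multipaths*. In trial $t$ the multipath $\pi$ has loss $\ell_t\cdot\pi$, where $\ell_t\in[0,1]^M$.

Let $N\ge2$ be the number of multipaths and let $D=\max_\pi\|\pi\|_1$. We write $g(A)=\sum_{m\in A}g_m$ and $\|\mathcal H\|=\sum_{(v,U)\in M}(1+|U|)$. Inequalities between vectors are coordinatewise. The relative entropy is
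$$\Delta(g\|h)=\sum_m\Big(g_m\ln\frac{g_m}{h_m}+h_m-g_m\Big).$$

A *derivation* is a tree formed by choosing a multiedge $(s,U)$ and recursing at every node of $U$. The count vectors $\pi(\tau)$ of the derivations $\tau$ are the multipaths. We use two facts from Section 3 of Rahmanian et al. (2017).

- **Sampling.** Given $g\in P$, choose $m=(v,U)$ with probability $g_m/g_{\rm out}(v)$ at each visit to $v$. The resulting distribution $W_g$ on derivations has mean count vector $g$. In particular, $P$ is the convex hull of the multipaths.
- **Weight pushing.** Given positive weights $\hat w$, one can find in time $O(\|\mathcal H\|)$ the flow $g\in P$ with $W_g(\tau)\propto\prod_m\hat w_m^{\pi_m(\tau)}$.

### 2.2 Expanded Hedge and Component Hedge

**Theorem 1 (Rahmanian et al., 2017).** *With a tuned learning rate, EH and CH have regret at most $\sqrt{2L^*C}+C$. For EH, $C=D\ln N$. For CH, $C=D\ln|M|+D\ln D$, and $C=D\ln|M|$ if all multipaths are bit vectors.*

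**Remark.** For bit vectors of equal size $D$, Audibert, Bubeck and Lugosi (2014) analyze mirror descent started at the minimizer of its regularizer, which replaces $\ln|M|$ by $\ln(|M|/D)$. In the same setting, Bubeck and Sellke (2019) bound the Bayesian regret of Thompson sampling by $\sqrt{2\mathbb E[L^*]H^c}+2H^c$, where $H^c$ is the sum of the coordinate entropies of the prior. Their bound is the closest predecessor of our upper bound. Neither paper shows that such an entropy is necessary on every instance.

Fan, Maiti, Jamieson, Ratliff and Farina (2025) do prove lower bounds for every instance, but in a different model: the loss of each *whole solution* lies in $[-1,1]$, and regret is measured against the number of trials. There Hedge is optimal on DAGs, and it is optimal up to the square root of the logarithm of the dimension on arbitrary sets of bit vectors. With losses bounded per component, Hedge can be suboptimal (Audibert et al., 2014), so these results do not answer the present question.

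## 3 Learning Multipaths with Flow Entropy

Let $b_m=\max_\pi\pi_m$. Each $b_m$ is computed by one max-sum recurrence. Every multiedge lies on some multipath, so $b_m\ge1$ and $P$ contains a strictly positive point.

**Definition 2 (Flow Entropy).** The flow entropy of $\mathcal H$ is
$$\mathcal E=\max_{g\in P}\ \sum_{m\in M}g_m\ln\frac{b_m}{g_m}.$$
The maximizer is denoted by $f$.

The objective is strictly concave and is nonnegative at every multipath. Hence $f$ is unique and $\mathcal E>0$.

### 3.1 Component Hedge from the Maximum Entropy Flow

For a learning rate $\eta>0$, define
$$F_t(g)=\eta\sum_{t'<t}\ell_{t'}\cdot g+\sum_m g_m\ln\frac{g_m}{b_m},\qquad f^t=\arg\min_{g\in P}F_t(g).$$
In trial $t$ the learner samples from $W_{f^t}$.

Since $x\ln x$ has slope $-\infty$ at zero, $f^t$ is strictly positive. The gradient of $F_t$ at $f^t$ is therefore orthogonal to $g-f^t$ for all $g\in P$, which gives
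$$F_t(g)=F_t(f^t)+\Delta(g\|f^t)\qquad(g\in P).\tag{1}$$
By (1), $f^{t+1}$ is the relative entropy projection of $(f^t_me^{-\eta\ell_{t,m}})_m$ onto $P$. So this algorithm is CH with initial point $f^1=f$.

**Regret Bound.** The analysis follows Koolen et al. (2010), with the tuning of Freund and Schapire (1997).

**Theorem 3.** *On every multi-DAG, CH with initial point $f$ and $\eta=\ln(1+\sqrt{2\mathcal E/L})$ has regret at most $\sqrt{2L\mathcal E}+\mathcal E$ whenever $L^*\le L$.*

**Proof.** Let $\Phi_t=F_t(f^t)$. Apply (1) and relax $P$ to the nonnegative orthant:
$$\Phi_{t+1}-\Phi_t=\min_{g\in P}\big[\eta\,\ell_t\cdot g+\Delta(g\|f^t)\big]\ge\sum_mf^t_m(1-e^{-\eta\ell_{t,m}})\ge(1-e^{-\eta})\,\ell_t\cdot f^t.$$
We have $\Phi_1=-\mathcal E$. Since the best multipath satisfies $\pi\le b$, the final potential is at most $\eta L^*$. So the learner's expected loss is at most $(\eta L^*+\mathcal E)/(1-e^{-\eta})$. Using $\eta\le\sinh\eta$,
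$$\frac{\eta}{1-e^{-\eta}}\le\frac{1+e^\eta}2=1+\sqrt{\frac{\mathcal E}{2L}},\qquad\frac1{1-e^{-\eta}}=1+\sqrt{\frac L{2\mathcal E}}.$$
Substituting proves the bound. ∎

### 3.2 Flow Entropy vs Earlier Bounds

**Lemma 4.** *If $n=\min\{N,|M|\}\ge3$, then $\mathcal E\le D\ln n$.*

**Proof.** We have $b_m\le D$ and $b_m\le\sum_\pi\pi_m$, so $\sum_mb_m\le Dn$. Put $x=\|f\|_1\le D$. The log-sum inequality gives $\mathcal E\le x\ln(Dn/x)$, and this function increases on $(0,D]$. ∎

Thus Theorem 3 subsumes both bounds of Theorem 1 and removes the term $D\ln D$. Section 5 shows that the improvement can be unbounded.

### 3.3 Projection by Weight Pushing

Rahmanian et al. compute $f^t$ by cyclic Bregman projections, for which they note the lack of a linear convergence guarantee. Peyré (2026) gives sublinear rates for such schemes. We use a different iteration, whose iterates all lie in $P$.

Given a positive $h\in P$, use weight pushing to find $h^+\in P$ with
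$$W_{h^+}(\tau)\propto W_h(\tau)\exp\big(-\nabla F_t(h)\cdot\pi(\tau)/D\big).$$
Write $\mathrm{KL}(g\|h)$ for the Kullback–Leibler divergence between $W_g$ and $W_h$. The next proof is the relative smoothness argument of Bauschke, Bolte and Teboulle (2017) and Lu, Freund and Nesterov (2018), applied through inequality (2).

**Lemma 5.** $F_t(h^+)-F_t(f^t)+D\,\mathrm{KL}(f^t\|h^+)\le(D-1)\,\mathrm{KL}(f^t\|h)$.

**Proof.** For all $g\in P$,
$$\mathrm{KL}(g\|h)\le\Delta(g\|h)\le D\,\mathrm{KL}(g\|h).\tag{2}$$
The first inequality holds because $\mathrm{KL}(g\|h)=\Delta(g\|h)-\Delta(g_{\rm out}\|h_{\rm out})$. For the second, $\Delta$ is jointly convex and homogeneous, hence subadditive. Therefore
$$\Delta(g\|h)\le\sum_\tau\|\pi(\tau)\|_1\,\Delta\big(W_g(\tau)\|W_h(\tau)\big)\le D\,\mathrm{KL}(g\|h).$$

Let $a=\nabla F_t(h)$. By the definition of $h^+$, the quantity $a\cdot g+D\,\mathrm{KL}(g\|h)-D\,\mathrm{KL}(g\|h^+)$ is constant on $P$. The Bregman divergence of $F_t$ is $\Delta$, so
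$$\begin{aligned}F_t(h^+)&\le F_t(h)+a\cdot(h^+-h)+D\,\mathrm{KL}(h^+\|h)\\&=F_t(h)+a\cdot(f^t-h)+D\,\mathrm{KL}(f^t\|h)-D\,\mathrm{KL}(f^t\|h^+)\\&=F_t(f^t)-\Delta(f^t\|h)+D\,\mathrm{KL}(f^t\|h)-D\,\mathrm{KL}(f^t\|h^+).\end{aligned}$$
Now apply the first inequality of (2). ∎

Start from uniform choices at every node, so that $\mathrm{KL}(f^t\|h)\le D\ln|M|$. Each step multiplies this divergence by at most $1-1/D$. By Pinsker's inequality, playing $h$ in place of $f^t$ costs at most $D\sqrt{\mathrm{KL}(f^t\|h)/2}$. This cost falls below $\varepsilon/(2t^2)$ after
$$O\big(D\,\|\mathcal H\|\log(D|M|t/\varepsilon)\big)$$
arithmetic operations. Since $F_t$ does not depend on earlier approximations, the total regret grows by at most $\varepsilon$. The same iteration at $t=1$ computes $\mathcal E$ to any accuracy.

## 4 Lower Bounds

Throughout this section, all multipaths are bit vectors and $L\ge6\mathcal E$. We identify a multipath with its set of multiedges. Define
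$$d=\max_{\pi,\pi'}|\pi\setminus\pi'|.$$
Evaluating the entropy at $(\pi+\pi')/2$ gives $\mathcal E\ge(d\ln2)/2$, so $1\le d\le3\mathcal E$.

We group the multiedges into *scales* according to their flow under $f$. For integers $r\ge4$, let
$$A_r=\{m:2^{-2^{r+1}}<f_m\le2^{-2^r}\},\qquad x_r(g)=2^rg(A_r).$$
Scale $r$ carries entropy of order $x_r(f)$. There can be about $\log\log|M|$ relevant scales, and the difficulty is to extract regret from all of them with one loss budget.

**Lemma 6.** *Every $g\in P$ satisfies*
$$\sum_{r\ge4}x_r(g)\le2\mathcal E.\tag{3}$$
*For integers $4\le r_0\le q$ with $q\ge\log_2\log_2|M|$,*
$$\mathcal E\le2^{r_0+2}d+2\sum_{r=r_0}^qx_r(f).\tag{4}$$

**Proof.** By (1) at $t=1$, every multipath has $\Delta(\pi\|f)=\mathcal E$. All terms of $\Delta$ are nonnegative, and each $m\in\pi\cap A_r$ contributes at least $2^r\ln2-1\ge2^{r-1}$. This proves (3) for multipaths, and hence on $P$.

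For (4), split $\mathcal E=\sum_mf_m\ln(1/f_m)$ into three parts.

- If $f_m>2^{-2^{r_0}}$, convexity gives $\ln(1/f_m)\le2^{r_0+1}(1-f_m)$. For independent $\pi,\pi'$ with mean $f$, we have $\sum_mf_m(1-f_m)=\mathbb E|\pi\setminus\pi'|\le d$. So these terms total at most $2^{r_0+1}d$.
- Each scale $r\in[r_0,q]$ contributes at most $2x_r(f)$.
- All other multiedges have $f_m\le|M|^{-2}$, so $f_m\ln(1/f_m)\le\sqrt{f_m}\le1/|M|$. They total at most $1\le d$. ∎

### 4.1 Duels

Our adversaries are assembled from fair games between two sets of multiedges. We first show how to give all multipaths the same mean loss.

**Lemma 7.** *For every $a\in\mathbb R^M_{\ge0}$ there is a vector $\mu\ge a$ such that $\mu\cdot g=\max_\pi a\cdot\pi$ for all $g\in P$.*

**Proof.** Set $\phi=0$ at the sinks and $\phi(v)=\max_{m=(v,U)}\big(a_m+\sum_{u\in U}\phi(u)\big)$ elsewhere. For $m=(v,U)$ put $\mu_m=\phi(v)-\sum_{u\in U}\phi(u)\ge a_m$. Flow conservation gives $\mu\cdot g=\phi(s)=\max_\pi a\cdot\pi$. ∎

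A *duel* is a pair $(S^0,S^1)$ of subsets of $M$.

**Lemma 8.** *Let $(S_j^0,S_j^1)$, $1\le j\le k$, be duels. Let $\mu\ge\sigma:=\sum_j(\mathbf 1_{S_j^0}+\mathbf 1_{S_j^1})$ and $\lambda\ge1$. For all large $T$, there are $T$ i.i.d. loss vectors with mean $\lambda\mu/T$, and a uniformly distributed $z\in\{0,1\}^k$, such that the total loss vector $\Lambda$ satisfies*
$$\mathbb E[\Lambda\mid z]=\lambda\mu-\gamma\sum_j\big(\mathbf 1_{S_j^{z_j}}-\mathbf 1_{S_j^{1-z_j}}\big).$$
*Here $\gamma\ge\sqrt\lambda/3$ depends only on $\lambda$ and $T$. Each loss vector is either some $\mathbf 1_{S_j^\beta}$ or has $1$-norm at most $1$.*

**Proof.** In each trial, select each pair $(j,\beta)$ with probability $\lambda/T$, as mutually exclusive events, and use the loss $\mathbf 1_{S_j^\beta}$. If no pair is selected, use $\lambda(\mu-\sigma)/(T-2k\lambda)$. This vector has $1$-norm at most $1$ for large $T$. The mean loss is $\lambda\mu/T$.

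Let $X_j^\beta$ count the selections of $(j,\beta)$. Let $z_j$ index the smaller of $X_j^0,X_j^1$, with ties broken by a fair coin. Swapping the two sides of any one duel preserves the joint law. Hence $z$ is uniform and independent of the unordered pairs $\{X_j^0,X_j^1\}$. This gives the formula with $\gamma=\frac12\mathbb E|Y|$, where $Y=X_1^0-X_1^1$.

Finally, $\mathbb EY^2=2\lambda$ and $\mathbb EY^4\le2\lambda+12\lambda^2\le14\lambda^2$. Hölder's inequality yields $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\frac23\sqrt\lambda$. ∎

Every learner has expected loss at least $\lambda\min_\pi\mu\cdot\pi$ on this sequence. We call $S_j^{z_j}$ the *winner* of duel $j$. Below, the duels are themselves random, with finitely many outcomes. We then use one $T$ for all outcomes and draw the selections and coins independently of the sets.

The next lemma lets us control $L^*$ only in expectation.

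**Lemma 9.** *Suppose a random loss sequence has $\mathbb EL^*\le L$, and no multipath loses more than $L/2$ in one trial. If every algorithm has expected regret at least $\rho$ on it, then $\mathcal R(L)\ge\rho/3$.*

**Proof.** Take an algorithm with regret at most $R$ whenever $L^*\le L$. Restart it as soon as the best loss in the current epoch exceeds $L/2$. Every epoch then has best loss at most $L$. These best losses sum to at most $L^*$, so there are at most $1+2L^*/L$ epochs. The expected regret of the restarted algorithm is at most $R(1+2\mathbb EL^*/L)\le3R$. ∎

Every set in our duels has size at most $d$ or lies in $\bigcup_{r\ge4}A_r$. By (3) and $d\le3\mathcal E\le L/2$, the one-trial condition of Lemma 9 will always hold.

**Lemma 10.** $\mathcal R(L)\ge\sqrt{Ld}/18$.

**Proof.** Let $S=\pi\setminus\pi'$ have size $d$. Lemma 7 gives $\mu\ge\mathbf 1_S$ with value $d$ on all of $P$. Play the duel $(S,\emptyset)$ with $\lambda=L/d$, so that every learner has expected loss $L$. Compare with $\pi$ if $S$ wins and with $\pi'$ otherwise. This comparator has expected loss $L-\gamma d/2\le L-\sqrt{Ld}/6$. Apply Lemma 9. ∎

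### 4.2 Lower Bound on Paths

Now let $\mathcal H$ be a DAG. We will round $f$ one scale at a time, fixing many edges of the current scale while keeping the edges of later scales unlikely. This lets all scales be played simultaneously.

For $g\in P$ and an edge set $A$, let $J_A(g)$ be the number of edges $e\in A$ with $g_e=1$.

**Lemma 11.** *For $h\in P$, $A\subseteq M$ and $0<\delta\le1$, there is $g\in P$ with $g\le5h/\delta^2$ and $J_A(g)\ge(h(A)-\delta|A|)/2$.*

**Proof.** Let $B=\{e\in A:h_e\ge\delta\}$, so that $h(B)\ge h(A)-\delta|A|$. If $B$ is empty, take $g=h$.

For $e,e'\in B$, write $e\prec e'$ if some convex combination of paths from the head of $e$ to the tail of $e'$ is bounded by $5h/\delta^2$. The empty path is allowed. By acyclicity, witnesses for $e\prec e'$ and $e'\prec e''$ use disjoint sets of edges. Also $1\le5h_{e'}/\delta^2$, so they can be joined through $e'$. Hence $\prec$ is a strict partial order.

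We claim that every antichain $Y$ has $h(Y)<2$. Otherwise take a minimal antichain with $h(Y)\ge2$. Then $h(Y)<3$, so $|Y|\le3/\delta$. Draw a path $\pi$ with mean $h$ and put $Z=|\pi\cap Y|$. We have
$$\mathbb E\binom Z2\ge\mathbb EZ-1\ge1.$$
So some two edges of $Y$ lie together on $\pi$ with probability at least $1/\binom{|Y|}2\ge\delta^2/5$. Conditioned on this event, the mean of the subpath between them is at most $5h/\delta^2$. The two edges are thus comparable, a contradiction.

By Mirsky's theorem (1971), a finite partial order whose longest chain has $k$ elements is a union of $k$ antichains. Hence $B$ has a chain with at least $h(B)/2$ elements. Join its consecutive edges by their witnesses.

To reach the first edge from $s$, use the mean prefix of $\pi$ conditioned on containing that edge. This prefix is bounded by $h/\delta$. Continue from the last edge to the sinks in the same way. All pieces use disjoint sets of edges, and their sum is the required $g$. ∎

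The next lemma achieves a similar rounding while preserving the mean.

**Lemma 12.** *Let $g\in P$, $A\subseteq M$, $0<\epsilon\le1$ and $K=320/\epsilon^4$. There is a finitely supported random $\tilde g\in P$ with*
$$\mathbb E\tilde g=g,\qquad\tilde g\le Kg,\qquad\mathbb EJ_A(\tilde g)\ge\frac{g(A)-\epsilon|A|}{64}.$$

**Proof.** Here a *flow* $h$ is a nonnegative multiple of a point of $P$, and its value is $|h|=h_{\rm out}(s)$. A nonnegative difference of flows is a flow, and $h(A)\le|A|\,|h|$.

We keep a residual flow $p$, initially $g$. While $p(A)>\epsilon|A|$, we run the following phase.

Choose a nonzero flow $h\le p$ maximizing $h(A)/\sqrt{|h|}$. The maximum exists because the ratio tends to zero with $|h|$. It is at least $p(A)>\epsilon|A|$. Therefore
$$|h|\ge\epsilon^2,\qquad\rho:=h(A)/|h|\ge\epsilon|A|.$$
Maximality also gives, for every flow $h'\le h$,
$$h'(A)\ge h(A)/2\quad\Longrightarrow\quad|h'|\ge|h|/4.\tag{5}$$

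Set $h'=h$. As long as $h'(A)\ge h(A)/2$, apply Lemma 11 to $h'/|h'|$ with $\delta=\epsilon/4$. Since $h'(A)/|h'|\ge\rho/2$ and $|h'|\ge\epsilon^2/4$, we obtain $g'\in P$ with
$$g'\le Kh',\qquad J_A(g')\ge\rho/8.$$
Record $g'$, and subtract $g'/K$ from both $h'$ and $p$.

When the phase ends, (5) applies to $h-h'$, so the value removed is at least $|h|/4$. The flows recorded in this phase thus satisfy
$$\frac1K\sum J_A(g')\ge\frac{|h|}4\cdot\frac\rho8=\frac{h(A)}{32}.$$
Meanwhile $p(A)$ has dropped by at most $h(A)$.

Each recorded flow lowers $|p|$ by $1/K$, so the process stops after at most $K$ recordings. Summing over the phases gives $\frac1K\sum J_A(g')\ge(g(A)-\epsilon|A|)/32$.

Let $\tilde g$ equal each recorded flow with probability $1/(2K)$. With the remaining probability $\theta\ge1/2$, let it equal $\big(g-\sum g'/(2K)\big)/\theta$, which lies in $P$ and is at most $2g$. All three properties follow. ∎

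**Theorem 13.** *On every DAG and for every $L\ge6\mathcal E$,*
$$2^{-18}\sqrt{L\mathcal E}\le\mathcal R(L)\le2\sqrt{L\mathcal E}.$$

**Proof.** The upper bound follows from Theorem 3. If $\mathcal E\le128d$, Lemma 10 gives the lower bound. Otherwise (4) with $r_0=4$ gives $\sum_{r\ge4}x_r(f)\ge\mathcal E/4$. Keeping one residue class modulo $6$, we obtain finitely many scales $r_i=r_1+6(i-1)\ge4$ with
$$\sum_ix_{r_i}(f)\ge\mathcal E/24.$$
Put $n_i=2^{r_i}\ge16$. Note that $\sum_{j<i}n_j\le n_i/63$.

*A random tree of flows.* Label the root by $f$. A node $u$ at depth $i-1$ with label $g^u$ has $2^{n_i/2}$ children, indexed by bit strings of length $n_i/2$. Label them independently by applying Lemma 12 to $g^u$, with $A=A_{r_i}$ and $\epsilon=2^{-2n_i-1}$.

The labels along each branch form a martingale. At depth $i$ we have $K\le2^{9n_i}$, so all labels of depth less than $i$ are at most $2^{n_i/7}f$. Thus
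$$g^u_e\le2^{-6n_i/7}\qquad\text{for }e\in A_{r_i}\text{ and }u\text{ of depth less than }i.\tag{6}$$

For a node $v$ at depth $i$, let $C_v=\{e\in A_{r_i}:g^v_e=1\}$. Since $\epsilon|A_{r_i}|\le f(A_{r_i})/2$ and the parent's label has mean $f$,
$$\mathbb E|C_v|\ge f(A_{r_i})/128.\tag{7}$$

Let $O_v$ consist of the edges of $C_v$ that lie in no other $C_{v'}$ of the same depth. The sets $O_v$ are pairwise disjoint over the whole tree.

Condition on the labels from the root to $v$, and fix $e\in C_v$. For another node $v'$ of depth $i$, the conditional mean of $g^{v'}$ is the label of the last common ancestor of $v$ and $v'$. By (6), $e\in C_{v'}$ has probability at most $2^{-6n_i/7}$. There are at most $2^{32n_i/63}$ nodes of depth $i$, and $2^{-22n_i/63}\le1/4$. A union bound gives
$$\mathbb E|O_v|\ge\tfrac34\mathbb E|C_v|.\tag{8}$$

*The adversary.* For each inner node $u$ at depth $i-1$ and each $j\le n_i/2$, form a duel. Its side $S^\beta_{u,j}$ is the union of the sets $O_v$ over the children $v$ of $u$ whose $j$th bit is $\beta$.

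An edge of $A_{r_i}$ lies in at most $n_i/2$ of these sides. Apply Lemma 7 to $a=\sum_{r\ge4}2^r\mathbf 1_{A_r}$. The resulting $\mu$ is admissible in Lemma 8 for all the duels together. By (3), its common value on $P$ is some $\kappa\le2\mathcal E$. Play all duels with $\lambda=L/(2\mathcal E)$. Every learner has expected loss $\lambda\kappa\le L$.

*The comparator.* Walk down from the root, moving from $u$ to the child indexed by $(z_{u,j})_j$. Let $g$ be the label of the leaf reached. Since $L^*\le\Lambda\cdot g$, Lemma 8 gives $\mathbb EL^*\le\lambda\kappa-\gamma G$, where
$$G=\sum_{u,j}\mathbb E\Big[g\big(S_{u,j}^{z_{u,j}}\big)-g\big(S_{u,j}^{1-z_{u,j}}\big)\Big].$$
If $u$ is off the walk, flipping $z_{u,j}$ negates its term and leaves $g$ unchanged. These contributions cancel.

Now fix $z$, which is independent of the labels. Let $u$ be on the walk at depth $i-1$, let $v$ be its chosen child, and let $v'$ be any other child. Each duel at $u$ has equally many children on its two sides, and $v$ is on the winning side. The other children are exchangeable, so the duel contributes
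$$\mathbb E\,g(O_v)-\mathbb E\,g(O_{v'}).$$

A martingale in $[0,1]$ that reaches $1$ stays there, so $g(O_v)=|O_v|$. Given $g^u$, the flow $g$ has mean $g^u$ and is independent of $C_{v'}$. Hence (6) gives
$$\mathbb E\,g(O_{v'})\le\mathbb E\,g(C_{v'})=\mathbb E\,g^u(C_{v'})\le\tfrac14\mathbb E|C_v|.$$
By (7) and (8), each of the $n_i/2$ duels at $u$ contributes at least $f(A_{r_i})/256$. Therefore
$$G\ge\frac1{512}\sum_ix_{r_i}(f)\ge\frac{\mathcal E}{12288}.$$
Lemma 9 gives $\mathcal R(L)\ge\gamma G/3\ge2^{-18}\sqrt{L\mathcal E}$. ∎

**Remark.** A restriction $L=\Omega(\mathcal E)$ is necessary. Take two disjoint paths with $1$ and $n$ edges, so that $\mathcal E\ge n/3$. Playing the short path until its loss exceeds $L$, and then switching, shows that $\mathcal R(L)\le2L+1$.

### 4.3 Lower Bound on Multipaths

Lemma 11 relies on concatenating paths, so multipaths need another argument. We will play the scales one after another. Each scale then needs its own mean loss vector, which must be cheap and must leave the learner no shortcut.

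Let $Q_i=\{g\in P:g\le2^if\}$. For $h\in P$, let $P(h)$ be the set of flows in $P$ whose support lies in that of $h$.

**Lemma 14.** *Let $h\in Q_i$ and $c\in\mathbb R^M$. There are $h'\in Q_{i+1}\cap P(h)$ and $c'\ge c$ such that $c'\cdot g$ is constant on $P(h')$, with value at most $2c\cdot h-c\cdot h'$.*

**Proof.** Let $h'$ minimize $c\cdot g$ over $Q_{i+1}\cap P(h)$. Linear programming duality gives multipliers $p\ge0$ such that $h'$ minimizes $c'=c+p$ over $P(h)$. Moreover, $p_m>0$ only if $h'_m=2^{i+1}f_m\ge2h_m$. Thus $p\cdot h\le p\cdot h'/2$.

From $c'\cdot h'\le c'\cdot h$ we get $p\cdot h'\le2(c\cdot h-c\cdot h')$. Hence $c'\cdot h'\le2c\cdot h-c\cdot h'$. For $g\in P(h')$, both points $h'\pm\theta(g-h')$ lie in $P(h)$ for small $\theta>0$. So $c'\cdot g=c'\cdot h'$. ∎

For an integer $q\ge64$, define a window of scales and its weight:
$$I_q=\{r\in\mathbb N:256q^6\le2^r\le2^q\},\qquad Y_q=\sum_{r\in I_q}x_r(f).$$

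**Lemma 15.** *Suppose $Y_q\ge8\mathcal E/q$. There are a flow $g\in Q_{64q^6}$ and vectors $\mu^r\ge2^r\mathbf 1_{A_r}$, for $r\in I_q$, such that $g$ minimizes each $\mu^r$ over $P$ and*
$$X:=\sum_{r\in I_q}x_r(g)\ge Y_q/2,\qquad\sum_{r\in I_q}\mu^r\cdot g\le2X.$$

**Proof.** We first find a region where every $x_r$ is nearly constant, using an energy increment argument of the kind used for regularity lemmas.

Put $\kappa=2\mathcal E$ and $y(g)=(x_r(g)/\kappa)_{r\in I_q}$. Define
$$\Psi(y)=q\sum_ry_r+\|y\|_2^2,\qquad\Psi_i=\max_{g\in Q_i}\Psi(y(g)).$$
By (3), the nondecreasing sequence $\Psi_i$ lies in $[0,q+1]$. Let $\epsilon=1/(32q^4)$. Among $i=0,q,2q,\dots$ there is therefore an index with
$$\Psi_{i+q}\le\Psi_i+\epsilon,\qquad i+q\le q(q+1)/\epsilon\le64q^6.$$

Let $h^0\in Q_i$ attain $\Psi_i$, and put $y^*=y(h^0)$. Since $f\in Q_i$ and $\|y^*\|_2\le1$,
$$\sum_ry^*_r\ge Y_q/\kappa-1/q.\tag{9}$$
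Define $c$ by $c\cdot g=-\nabla\Psi(y^*)\cdot y(g)$. Expanding the quadratic $\Psi$ around $y^*$ gives
$$\|y(g)-y^*\|_2^2\le\epsilon+c\cdot g-c\cdot h^0\qquad(g\in Q_{i+q}).\tag{10}$$

Apply Lemma 14 to $h^0$ and $c$, obtaining $h^1$ and $c'$. Taking $g=h^1$ in (10) shows that $c\cdot h^0-c\cdot h^1\le\epsilon$. So every $g\in P(h^1)$ has $c\cdot g\le c'\cdot g\le c\cdot h^0+\epsilon$. By (10) again,
$$\|y(g)-y^*\|_2\le\alpha:=\sqrt{2\epsilon}=\frac1{4q^2}\qquad(g\in Q_{i+q}\cap P(h^1)).\tag{11}$$

Starting from $h^1$, apply Lemma 14 successively with the cost $2^r\mathbf 1_{A_r}$, once for each $r\in I_q$. Call the resulting vectors $\mu^r$ and the last flow $g$. Since $|I_q|\le q-1$, all flows in this sequence satisfy (11). Their supports are nested. Hence each $\mu^r$ is constant on $P(g)$, with value at most
$$\kappa(y^*_r+3\alpha)\le x_r(g)+\kappa/q^2.$$
Raise every coordinate of $\mu^r$ outside the support of $g$ to at least this constant. Then $g$ minimizes $\mu^r$ over all of $P$.

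By (9), (11) and the assumption $Y_q\ge4\kappa/q$,
$$X\ge Y_q-2\kappa/q\ge Y_q/2\ge2\kappa/q.$$
It follows that $\sum_r\mu^r\cdot g\le X+\kappa/q\le2X$. ∎

We now halve a random pool of multipaths repeatedly. Chaining two-expert games in this way goes back to Ben-David, Pál and Shalev-Shwartz (2009).

**Lemma 16.** *If $Y_q\ge8\mathcal E/q$, then $\mathcal R(L)\ge\sqrt{LY_q}/68$.*

**Proof.** Take $g$, $\mu^r$ and $X$ from Lemma 15. Put $\lambda=L/X$, which is at least $1$ by (3). Draw a list of $2^{2^{q-1}}$ independent multipaths with mean $g$. Each of them minimizes every $\mu^r$, because $g$ does.

Play one block of trials for each $k=2^{q-1},2^{q-1}-1,\dots,2^{\min I_q-2}+1$. Before block $k$, the list has $2^k$ entries. Let $r\in I_q$ satisfy $2^{r-2}<k\le2^{r-1}$. Split the list into two halves by position. Let $S^\beta$ contain the multiedges of $A_r$ that are used in half $\beta$ and not in the other half. Play this duel with the vector $2^{-r}\mu^r\ge\mathbf 1_{A_r}$, and keep the winning half.

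Scale $r$ is used in $2^{r-2}$ blocks. So every learner has expected loss at least
$$B=\frac\lambda4\sum_r\mu^r\cdot g\le L.$$

Let $\pi$ be the first entry of the final list. Its position is independent of the sampled multipaths, and it never meets a losing set. In a block of scale $r$, every $m\in A_r$ satisfies
$$2^kg_m\le2^{2^{r-1}+64q^6-2^r}\le2^{-2^r/4}\le\tfrac14.$$
By a union bound over the other half, $\pi$ meets the winning set in at least $\frac34g(A_r)$ multiedges on average. Lemma 8 gives
$$\mathbb EL^*\le B-\gamma\sum_{r\in I_q}2^{r-2}\cdot\tfrac34g(A_r)=B-\tfrac3{16}\gamma X\le B-\sqrt{LX}/16.$$
Apply Lemma 9 and $X\ge Y_q/2$. ∎

**Theorem 17.** *There are absolute constants $c,C>0$ such that the following holds on every multi-DAG whose multipaths are bit vectors. For all $L\ge6\mathcal E$,*
$$c\sqrt{\frac{L\mathcal E}{\log^*|M|}}\le\mathcal R(L)\le2\sqrt{L\mathcal E}.$$
*If moreover $\mathcal E\ge Cd\,(1+\log_2\log_2|M|)^6$, then $\mathcal R(L)\ge c\sqrt{L\mathcal E}$.*

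**Proof.** The upper bound follows from Theorem 3.

Let $q_0=64$ and $q_{i+1}=2^{q_i/8}$. Since $256q_{i+1}^6\le2^{q_i}$, the window $I_{q_{i+1}}$ contains every integer in $(q_i,q_{i+1}]$. Let $n\ge1$ be least with $q_n\ge\log_2\log_2|M|$. Then $n=O(\log^*|M|)$.

If $\mathcal E\le2^{68}d$, use Lemma 10. Otherwise (4) with $r_0=65$ gives $\sum_{i=1}^nY_{q_i}\ge\mathcal E/4$. The windows with $Y_{q_i}<8\mathcal E/q_i$ contribute at most $\mathcal E/8$ in total. So some window satisfies the hypothesis of Lemma 16 and has $Y_{q_i}\ge\mathcal E/(8n)$. This proves the first lower bound.

For the second, let $q=\max\{64,\lceil\log_2\log_2|M|\rceil\}$ and $r_0=\min I_q$, so that $2^{r_0}\le512q^6$. For large $C$, the hypothesis implies $\mathcal E\ge2^{12}q^6d$. Then (4) gives $Y_q\ge\mathcal E/4\ge8\mathcal E/q$, and Lemma 16 applies. ∎

## 5 Applications

We evaluate $\mathcal E$ on multi-DAGs considered by Rahmanian et al. The lower bounds concern the setting of Theorem 1, in which multiedge losses are arbitrary in $[0,1]$. An application that generates only special loss vectors may be easier.

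### 5.1 The Complete DAG

This graph has an edge $(i,j)$ for all $1\le i<j\le n$, and it underlies rod cutting. Put $a_{ij}=e^{-(j-i)}$. From $\Delta(f\|a)\ge0$ we get
$$\mathcal E\le\sum_{i<j}f_{ij}(j-i)+\sum_{i<j}a_{ij}\le2n.$$
For $n\ge3$, we also have $\mathcal E\ge d/3=(n-1)/3$.

**Regret Bound.** The minimax regret is $\Theta(\sqrt{Ln})$. Theorem 1 gives only $O(\sqrt{Ln\log n}+n\log n)$, and replacing $\ln|M|$ by $\ln(|M|/D)$ would not change that order.

### 5.2 Binary Search Trees and Matrix-Chain Multiplication

In both problems, subproblems are intervals and a multiedge splits an interval. The multipaths are bit vectors, with $d\le D\le n$ and $|M|=O(n^3)$. Lemma 4 gives $\mathcal E=O(n\log n)$.

Conversely, repeatedly split off the first or last element by a fair coin. After $k$ steps the position of the remaining interval is binomial, so each multiedge used at the next step has probability at most $k^{-1/2}$. Different steps use different multiedges. Hence $\mathcal E\ge\frac12\sum_{k=1}^{n-2}\ln k=\Omega(n\log n)$.

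**Regret Bound.** For large $n$ the second part of Theorem 17 applies, and the minimax regret is $\Theta(\sqrt{Ln\log n})$.

### 5.3 The $k$-Set Grid

For $1\le k\le n/2$, this DAG is a grid with $k+1$ rows and $n-k+1$ columns. It has at most $3kn$ edges, and every path has $n$ edges. The log-sum inequality gives $\mathcal E\le n\ln(3k)$. Averaging the $k+1$ paths that each traverse one full row gives $\mathcal E\ge(n-k)\ln(k+1)$.

**Regret Bound.** The minimax regret is $\Theta(\sqrt{Ln\log(k+1)})$.

## 6 Conclusions and Future Work

Flow entropy bounds the regret on every multi-DAG and determines it up to constants on every DAG. The table compares the leading term of the CH bound in Theorem 1 with our results, for $L\ge6\mathcal E$.

| Multi-DAG | Earlier CH bound | This paper |
|---|---|---|
| Arbitrary | $\sqrt{LD\log(D\lvert M\rvert)}$ | $O(\sqrt{L\mathcal E})$ |
| Bit-vector multipaths | $\sqrt{LD\log\lvert M\rvert}$ | $O(\sqrt{L\mathcal E})$, tight up to $\sqrt{\log^*\lvert M\rvert}$ |
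| Any DAG | $\sqrt{LD\log\lvert M\rvert}$ | $\Theta(\sqrt{L\mathcal E})$ |
| Complete DAG | $\sqrt{Ln\log n}$ | $\Theta(\sqrt{Ln})$ |
| Search trees, matrix chains | $\sqrt{Ln\log n}$ | $\Theta(\sqrt{Ln\log n})$ |
| $k$-set grid | $\sqrt{Ln\log n}$ | $\Theta(\sqrt{Ln\log(k+1)})$ |

Three questions remain.

- We do not know whether the factor $\sqrt{\log^*|M|}$ in Theorem 17 is necessary.
- Our lower bounds do not cover multipaths that repeat a multiedge. Theorem 3 holds there, but we do not claim that it is optimal.
- Our implementation uses about $D$ rounds of weight pushing per trial, up to a logarithm, whereas EH uses one. Can a constant number of rounds achieve the minimax regret?
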